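# Near-Tight Staleness Bounds for Graph Coloring in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-task scheduler can avoid interference by never activating two tasks whose gradients have cosine below $-\tau$. If no task has more than $\Delta$ conflicts, greedy coloring gives a cycle of at most $\Delta+1$ steps, whatever the number $K$ of tasks. We determine how far this can be improved, up to a polylogarithmic factor in $\Delta$. Fix $\tau\in(0,1)$, let $\Delta$ be large, and put $W=\Delta^{(1-\tau)/(1+\tau)}(\ln\Delta)^{\tau/(1+\tau)}$. We construct high-dimensional gradients for which every conflict-free group holds an $O(1/W)$ fraction of the tasks, so every cycle has length $\Omega(W)$. This fraction is optimal up to a constant. We then prove, without an efficient algorithm, that a cycle of length $W(\ln\Delta)^{O(1)}$ exists for every $K$. This removes the number of vertices from the Karger–Motwani–Sudan bound on the chromatic number of vector-colorable graphs. Finally, suppose an adaptive adversary replaces the gradients every $R$ steps. For $R$ below a small multiple of $W$ and $K$ large, the optimal worst-case wait is $\Theta(W\log K)$. Once $R\ge W(\ln\Delta)^{O(1)}$, it is bounded independently of $K$.

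## 1 Introduction

In multi-task learning, several objectives share one set of parameters, and a step that helps one objective can hurt another. The usual remedies either (1) alter the task gradients or (2) reweight the losses. Another option is to keep opposed tasks out of the same step.

The SON-GOKU scheduler of Patapati and Noronha [16] takes this route. It joins two tasks when the cosine of their gradients is below $-\tau$, colors the resulting graph greedily, and cycles through the colors. If the graph has maximum degree $\Delta$, no task waits more than $\Delta$ steps, however many tasks there are.

This guarantee leaves three gaps: (1) it does not use the geometry of the gradients; (2) the known bounds that improve the exponent of $\Delta$ grow with the number of tasks $K$; and (3) it concerns a single graph, although the scheduler rebuilds its graph every $R$ steps.

We show that one quantity governs all three questions:
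$$
W=\Delta^{a}(\ln\Delta)^{\tau/(1+\tau)},\qquad a=\frac{1-\tau}{1+\tau}.
$$
For example, $W=(\Delta\ln\Delta)^{1/3}$ at $\tau=1/2$. For fixed $\tau\in(0,1)$ and large $\Delta$, we contribute the following:

- We construct task sets, with $K$ and the dimension large, in which every conflict-free group has $O(K/W)$ tasks. This matches the rounding bound of Halperin, Nathaniel and Zwick [7], including its power of $\ln\Delta$.
- We prove that every conflict graph can be colored with $\Delta^a(\ln\Delta)^{O(1)}$ colors, for any $K$. The proof is existential. To our knowledge, the best earlier bound free of $K$ was $O(\Delta/\log\Delta)$.
- We locate the refresh period at which the dependence on $K$ disappears. Against an adaptive adversary, it is $W$ up to a polylogarithmic factor. For $R$ below a small multiple of $W$ and $K$ large, the optimal wait is $\Theta(W\log K)$.

## 2 Related Work

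The relevant work falls into four groups: (1) *Task Grouping*, (2) *Vector Coloring*, (3) *Degree-Only Coloring Bounds*, and (4) *Proof Techniques*.

Task grouping methods use measured affinities to decide which tasks train together [6, 8]. The scheduling model studied here is that of [16].

Every conflict graph is vector $(1+1/\tau)$-colorable in the sense of Karger, Motwani and Sudan [9]. Their Gaussian rounding uses $O(\Delta^a\sqrt{\log\Delta}\,\log K)$ colors, which [7] improved to $O(W\log K)$. The closest earlier lower bound is due to Feige, Langberg and Schechtman [5]. By sampling points from a sphere, they obtained vector-colorable graphs with no independent set larger than $K/\Delta^{a-\epsilon}$, for any fixed $\epsilon>0$. The exponent $a$ in our lower bound, the sampling construction and the use of spherical caps come from their work. Our analysis supplies the exact order. Recent advances in semidefinite coloring [2, 4] give bounds that are powers of the number of vertices.

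Conflict graphs have clique number below $1+1/\tau$. This gives $O_\tau(\Delta\log\log\Delta/\log\Delta)$ colors by a theorem of Johansson (see [13]), and $O_\tau(\Delta/\log\Delta)$ colors by a recent preprint [14]. Replacing the number of vertices by the degree in a coloring bound is not automatic. The Alon–Krivelevich conjecture proposed such a replacement for list coloring of bipartite graphs, and Yu and Yu [17] refuted it.

Our lower bound uses a staged form of the Kleitman–Winston container argument [10], which Blais and Seth [3] also applied to sampled subgraphs. Our upper bound tests a local optimum against a Gaussian perturbation built from a semidefinite solution, an idea used by Mei et al. [12]. We combine it with a spectral embedding, as in [11], and a dimension count in the spirit of Pataki [15].

## 3 Problem Setup

### 3.1 Data and Notation

Each of $K$ tasks has a nonzero gradient, and $x_u\in\mathbb R^d$ denotes its direction, with $\|x_u\|=1$. The scheduler knows these vectors exactly.

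**Conflict Graph.** For a tolerance $\tau\in(0,1)$, the graph $G_\tau$ joins $u$ and $v$ exactly when $\langle x_u,x_v\rangle<-\tau$. A set of tasks is *compatible* if it spans no edge. Throughout, $\Delta$ is an upper bound on the maximum degree.

**Vector Colorings.** A graph is *vector $(1+1/\tau)$-colorable* if its vertices can be given unit vectors with $\langle x_u,x_v\rangle\le-\tau$ on every edge. Non-edges are unconstrained, so this class contains all conflict graphs.

### 3.2 Goal

A schedule is an infinite sequence of compatible sets, one per step. Its *staleness* is the longest run of consecutive steps that all omit the same task. We minimize staleness in two settings.

**Fixed Graph.** Here the optimal staleness is $\chi(G_\tau)-1$. Cycling through an optimal coloring attains this value. Conversely, if the staleness is $s$, any $s+1$ consecutive sets cover all tasks and so give a coloring.

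**Refreshed Graph.** Every $R$ steps, an adversary who has seen the schedule so far reveals new gradients, in any dimension, whose conflict graph has degree at most $\Delta$. The next $R$ sets must be compatible in that graph. We write $\mathrm{St}(K,\Delta,R)$ for the least staleness a scheduler can guarantee.

## 4 Proposed Approach

We use two constructions, one for hard task sets and one for short schedules.

### 4.1 Sampling a Hard Task Set

Let $p$ be the probability that two uniform points of $S^{d-1}$ conflict. We take $d$ large in terms of $\Delta$ and $\tau$, draw $n=\lceil\Delta/(4p)\rceil$ independent uniform points, and discard those with more than $\Delta$ conflicts.

The analysis traps each compatible set in a sequence of regions whose measure bounds halve at each stage. Each region is determined by a few points lying in the previous one. Accounting for where those points lie avoids any logarithmic loss.

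### 4.2 Coloring via Eigenvalue Minimization

Gaussian rounding pays a factor $\log K$ to cover every task. The local lemma does not directly remove this factor, because distant tasks can have strongly correlated gradients. We replace the random projection with an optimized one. Set $\ell=\ln\Delta$ and
$$
k=\lceil\ell^{56}\rceil,\quad \sigma=\sqrt{2-2\tau}+\frac1\ell,\quad
\frac{t^2}{2}=1+\frac{\sigma^2}{4-\sigma^2}(\ell+120\ln\ell),\quad m=\lceil k^2e^{t^2/2}\rceil, \tag{1}
$$
with $t>0$. Let $\mathbb S$ be the sphere of radius $\sqrt k$ in $\mathbb R^k$. The construction has three stages.

**Palette.** Choose nearly orthogonal unit vectors $w_1,\dots,w_m\in\mathbb R^k$ such that every $y\in\mathbb S$ has $\langle w_c,y\rangle\ge t$ for some $c$.

**Penalty Matrix.** Give each task a position $y_u\in\mathbb S$. A *term* is an ordered triple $(u,v,c)$ in which $c\in[m]$ and either $uv$ is an edge or $u=v$. Put $\sigma_{uv}=\sigma$ on edges and $\sigma_{uu}=3$. Define
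$$
s_{uvc}=\frac{\langle w_c,y_u+y_v\rangle}{\sigma_{uv}},\qquad
J(s)=1+\int_0^{\max(s,0)}(e^{z^2/2}-1)\,dz,\qquad
M_{uv}=\sum_{c}J(s_{uvc}). \tag{2}
$$
All other entries of $M$ are zero.

**Coloring.** Choose the positions to minimize the largest eigenvalue of $M$. Give task $u$ any color $c$ with $\langle w_c,y_u\rangle\ge t$.

A monochromatic edge would force a large eigenvalue, so it suffices to bound the minimum. If $N$ eigenvalues lie near the top, controlling their interaction with the top eigenvector imposes $N$ linear constraints on a perturbation. Their eigenvectors also supply perturbations in each of the $k$ coordinates. Both effects scale with $N$, which cancels, and $K$ never enters.

## 5 Theoretical Analysis

In brief: (1) some task sets force cycles of length $\Omega(W)$; (2) all task sets admit cycles nearly that short; and (3) frequent adversarial refreshes cost a factor of order $\log K$. Full proofs are in Supp. Materials Sections A–D.

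### 5.1 The Exact Order of the Largest Compatible Group

**Theorem 1.** *Fix $\tau\in(0,1)$. There are $c_\tau,C_\tau>0$ such that the following hold for all sufficiently large $\Delta$.*

*(a) For some $K$ and $d$, there are $K$ gradients in $\mathbb R^d$ whose conflict graph has degree at most $\Delta$ and no compatible set larger than $C_\tau K/W$. Every schedule for them has staleness at least $W/C_\tau-1$.*

*(b) Every conflict graph with $K$ tasks and degree at most $\Delta$ has a compatible set of size at least $c_\tau K/W$.*

Part (b) is the bound of [7], and we include its short proof. Part (a) limits throughput as well as waiting time: under any schedule, the average task is active in only an $O(1/W)$ fraction of the steps.

### 5.2 Short Schedules for Any Number of Tasks

**Theorem 2.** *There is an absolute constant $\Delta_0$ such that, for all $\Delta\ge\Delta_0$ and $\tau\in(0,1)$, every finite vector $(1+1/\tau)$-colorable graph $G$ of degree at most $\Delta$ satisfies*
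$$
\chi(G)\le\Delta^{(1-\tau)/(1+\tau)}(\ln\Delta)^{233}.
$$

By Theorems 1 and 2, the best guarantee depending only on $\Delta$ and a fixed $\tau$ is $\Delta^a$, up to a polylogarithmic factor. We have not optimized the power of $\ln\Delta$.

### 5.3 When Refreshing Makes Staleness Depend on the Number of Tasks

**Theorem 3.** *Fix $\tau\in(0,1)$ and let $\Delta$ be sufficiently large.*

*(a) For all $R\ge1$ and $K\ge2$, we have $\mathrm{St}(K,\Delta,R)=O_\tau(W\ln K)$.*

*(b) If $R\le W/(2C_\tau)$ and $K$ is sufficiently large in terms of $\Delta$ and $\tau$, then $\mathrm{St}(K,\Delta,R)\ge W\ln K/(8C_\tau)$.*

*(c) If $R\ge\Delta^a(\ln\Delta)^{233}$, then $\mathrm{St}(K,\Delta,R)\le2\Delta^a(\ln\Delta)^{233}$ for every $K$.*

The staleness bound of [16] is valid for a fixed cycle. Part (b) shows that no bound free of $K$ survives short refresh windows when the gradients may change arbitrarily between them.

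## 6 Results and Discussion

The table compares the bounds for fixed $\tau$ and large $\Delta$.

| Worst-case quantity | Earlier bound | This paper |
|---|---|---|
| Tasks divided by largest group size | $\Delta^{a-\epsilon}$ [5] to $O(W)$ [7] | $\Theta(W)$ |
| Cycle length, upper bound for all $K$ | $\Delta+1$ [16]; $O(\Delta/\log\Delta)$ [14] | $W(\ln\Delta)^{O(1)}$ |
| Staleness, $R\le W/(2C_\tau)$ and $K$ large | none known to us | $\Theta(W\log K)$ |

### 6.1 Greedy Coloring

Greedy coloring need not achieve these savings, as the classical crown graph shows. Put $\rho=(1+\tau)/2$ and take the gradients $(\pm\sqrt\rho,\sqrt{1-\rho}\,e_i)$ for $1\le i\le\Delta+1$. Two of them conflict exactly when both their signs and their indices differ. The graph is $\Delta$-regular, so a largest-degree-first rule may process it in order of $i$. It then uses $\Delta+1$ colors, although two suffice.

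### 6.2 Limitations

A polylogarithmic gap remains for the cycle length on a fixed graph. Theorem 2 is asymptotic and uses a global minimizer that we do not know how to compute efficiently. The instances of Theorem 1(a) have many tasks and no guaranteed margin around the threshold $-\tau$. Theorem 3(b) places no limit on gradient drift between refreshes.

## 7 Conclusion

Gradient geometry shortens the worst-case conflict-free cycle from the greedy bound $\Delta+1$ to $\Delta^{(1-\tau)/(1+\tau)}$, up to a polylogarithmic factor, and no further. The improvement holds for any number of tasks when the graph stays fixed long enough to finish a cycle. Under much more frequent adversarial refreshes, a factor $\log K$ is unavoidable.

# Supplementary Materials

## A A Gaussian Estimate

In Sections A and B, constants depend only on $\tau$. Let $X,Y$ be standard Gaussians with correlation $-\tau$. For $\alpha\in(0,1)$, choose $h$ with $\Pr(X>h)=\alpha$, and put $q(\alpha)=\Pr(Y>h\mid X>h)$.

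**Lemma 1.** *Uniformly in $\alpha\in(0,1)$, we have $q(\alpha)\asymp\alpha^{1/a}\bigl(\ln(e/\alpha)\bigr)^{\tau/(1-\tau)}$.*

*Proof.* For $h\le1$, both sides lie between positive constants. For $h\ge1$, the joint density at $(h+u,h+v)$ is a constant times
$$
\exp\Bigl(-\frac{h^2}{1-\tau}-\frac{h(u+v)}{1-\tau}-\frac{u^2+2\tau uv+v^2}{2(1-\tau^2)}\Bigr).
$$
Integrate over $u,v\ge0$, dropping the last term for an upper bound and restricting to $u,v\le1/h$ for a lower bound. This gives $\Pr(X>h,Y>h)\asymp h^{-2}e^{-h^2/(1-\tau)}$. Since $\alpha\asymp h^{-1}e^{-h^2/2}$, we get
$$
q(\alpha)\asymp h^{-1}e^{-h^2/(2a)}\asymp\alpha^{1/a}h^{1/a-1}.
$$
Finally, $h^2\asymp\ln(e/\alpha)$ and $(1/a-1)/2=\tau/(1-\tau)$. ∎

Put $L=\lceil\log_2W\rceil$ and $q_j=q(2^{-j})$. Since $\ln W\asymp\ln\Delta$, Lemma 1 gives $\Delta q_L\asymp1$. Also $(1+L)/(1+j)\le1+L-j$ for $1\le j\le L$. Hence, using $1/a>1/(1-\tau)$,
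$$
\Delta q_j\gtrsim 2^{(L-j)/a}(1+L-j)^{-\tau/(1-\tau)}\gtrsim2^{(L-j)/(1-\tau)}. \tag{3}
$$

## B Proof of Theorem 1

### B.1 Conflicts Inside a Region

Let $\mu$ be the uniform probability measure on $S^{d-1}$. Write $\mathcal N(x)=\{y:\langle x,y\rangle<-\tau\}$ and $\mathcal N(T)=\bigcup_{x\in T}\mathcal N(x)$. For measurable $A$, put $e(A)=\int_A\mu(\mathcal N(x)\cap A)\,d\mu(x)$.

We use the rearrangement inequality of [1]: for bounded nondecreasing $H$, a spherical cap maximizes $\iint_{A\times A}H(\langle x,y\rangle)\,d\mu\,d\mu$ among sets $A$ of a given measure. Taking $H=\mathbf 1_{[-\tau,1]}$ shows that caps minimize $e(A)$.

Condition a uniform pair $(x,y)$ on conflicting. Its inner product has density proportional to $(1-z^2)^{(d-3)/2}$ on $[-1,-\tau)$, so it tends to $-\tau$ in probability as $d\to\infty$. By rotation invariance, the first coordinates of $\sqrt d\,x$ and $\sqrt d\,y$ converge in law to $(X,Y)$. A cap of fixed measure $\alpha$ therefore has $e(A)/p\to\alpha q(\alpha)$.

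Consequently, for all large $d$ and all $1\le j\le L$,
$$
\mu(A)\ge2^{-j}\quad\Longrightarrow\quad e(A)\ge 2^{1-j}\theta_j,\qquad\text{where }\theta_j=pq_j/4. \tag{4}
$$

### B.2 Nested Containers

Given finite point sets $T_1,\dots,T_L$, define $A_0=S^{d-1}$ and
$$
A_j'=A_{j-1}\setminus\mathcal N(T_j),\qquad
A_j=\{x\in A'_j:\ \mu(\mathcal N(x)\cap A_j')<\theta_j\}.
$$
For every choice of these sets, $\mu(A_j)\le2^{-j}$. Indeed, at a first violation we would have $e(A_j)<\theta_j\mu(A_j)\le2^{1-j}\theta_j$, contradicting (4).

Now let $I$ be a finite compatible set. We choose $T_j\subseteq I$ inductively so that $I\subseteq A_j$. Suppose $I\subseteq A_{j-1}$ and start with $T_j=\emptyset$. While some $x\in I$ has $\mu(\mathcal N(x)\cap A_j')\ge\theta_j$, add it to $T_j$.

Compatibility keeps $I$ inside $A'_j$, so $I\subseteq A_j$ when the process stops. A selected point has no neighbors left and is never selected again, so the sets $T_j$ are disjoint. Each selection removes measure at least $\theta_j$, so $|T_j|\le f_j:=2^{1-j}/\theta_j$.

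Put $\nu=n2^{-L}$. Since $1/p\le4n/\Delta$, inequality (3) gives
$$
f_j\le\frac{32\cdot2^{L-j}\nu}{\Delta q_j}\le C_1\nu\,2^{-(L-j)\tau/(1-\tau)}. \tag{5}
$$

### B.3 The Union Bound

Let $r$ be a positive integer, and suppose the sample contains a compatible set with at least $r+\sum_jf_j$ points. Then it contains disjoint sets $T_1,\dots,T_{L+1}$ such that $|T_j|\le f_j$ for $j\le L$, $|T_{L+1}|=r$, and $T_j\subseteq A_{j-1}$ for all $j$.

Fix the sample indices of these sets and expose the points in order of $j$. The region $A_{j-1}$ depends only on earlier sets, so the containments hold with probability at most $\prod_j2^{(1-j)|T_j|}$. Summing over the indices bounds the probability of such a compatible set by
$$
\frac{\nu^r}{r!}\ \prod_{j=1}^L\ \sum_{0\le i\le f_j}\frac{(2^{L-j+1}\nu)^i}{i!}. \tag{6}
$$

For $z\ge1$ we have $\sum_{i\le f}x^i/i!\le z^fe^{x/z}$. Apply this with $z=4^{L-j+1}$. By (5), the product in (6) is at most
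$$
\exp\Bigl(\nu\sum_{i\ge0}\bigl[C_1(i+1)(\ln4)\,2^{-i\tau/(1-\tau)}+2^{-i-1}\bigr]\Bigr)=e^{C_2\nu}.
$$
Take $r=\lceil(C_2+8)\nu\rceil$. Then $\nu^r/r!\le(e\nu/r)^r\le e^{-r}$, so (6) is at most $e^{-8\nu}$. As $d\to\infty$ we have $p\to0$ and $\nu\to\infty$. Thus, with probability tending to one, every compatible set has size $O(\nu)=O(n/W)$.

Each sample point has expected degree $(n-1)p\le\Delta/4$, so it is discarded with probability at most $1/4$. With probability at least $1/2$, at least $n/2$ points remain. For large $d$ both events occur together, which proves (a).

### B.4 The Matching Bound

By Lemma 1, a sufficiently small constant $c>0$ makes $\alpha=c/W$ satisfy $\Delta q(\alpha)\le1$. Draw a standard Gaussian vector $g$ and select the tasks with $\langle g,x_u\rangle>h$, where $\Pr(X>h)=\alpha$.

The expected number selected is $\alpha K$. By Slepian's inequality, the probability that two standard Gaussians both exceed $h$ is nondecreasing in their correlation. The expected number of selected edges is therefore at most $(K\Delta/2)\alpha q(\alpha)\le\alpha K/2$. Deleting one endpoint of each selected edge proves (b). ∎

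## C Proof of Theorem 2

We color components separately, so assume $G$ is connected. Let $(x_u)$ be its vector coloring in $\mathbb R^d$. In this section $\Delta$ is large and all implied constants are absolute. In addition to (1), set
$$
B=\ell^2,\qquad\eta=\frac1{2\ell},\qquad\delta=\ell^{-16},\qquad\varepsilon=\ell^{-26},
$$
so that $B/\sqrt k\le\varepsilon$.

### C.1 Preliminaries

Uniformly in $\tau$, we have $\sigma^2/(4-\sigma^2)=a+O(1/\ell)$. Hence
$$
m\le\Delta^a\ell^{233},\qquad\ln m\le2\ell,\qquad\sqrt2\le t\le2\sqrt\ell. \tag{7}
$$
On edges, $\|x_u+x_v\|\le\sigma-1/\ell$ and $\sigma\le2$. Every term, including those with $u=v$, therefore satisfies
$$
1/\sigma_{uv}\le\ell\le B,\qquad\|x_u+x_v\|/\sigma_{uv}\le1-\eta. \tag{8}
$$

The function $J$ is $C^2$ and nondecreasing, and it equals $1$ for $s\le0$. For $s\ge0$,
$$
J'=e^{s^2/2}-1,\qquad J''=sJ'+s\ge J-1,\qquad J\ge1+s^3/6\ge s.
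$$
Moreover, $J'=\int_0^sze^{z^2/2}dz\le s(J-1+s)$. Thus, for $s\ge0$,
$$
J'\le2sJ,\qquad J''\le(2s^2+1)J,\qquad(1-\eta)J''-sJ'\le s+\eta-\eta J. \tag{9}
$$

**Lemma 2 (Palette).** *There are unit vectors $w_0,\dots,w_m\in\mathbb R^k$ with $|\langle w_c,w_{c'}\rangle|\le3\sqrt{(\ln m)/k}\le\varepsilon$ for $c\ne c'$, such that every $y\in\mathbb S$ has $\langle w_c,y\rangle\ge t$ for some $c\in[m]$.*

*Proof.* Draw the vectors independently and uniformly. The standard cap bound $\Pr(|\langle w_c,w_{c'}\rangle|>z)\le2e^{-kz^2/2}$ gives the first property with probability $1-o(1)$.

For fixed $y\in\mathbb S$, the density of $\langle w_c,y\rangle$ is $\Theta(1)(1-z^2/k)^{(k-3)/2}$. Since $t^4=o(k)$, this is $\Omega(e^{-t^2/2})$ on $[t+1/t,t+2/t]$. So no $c\in[m]$ reaches $t+1/t$ with probability at most $\exp(-\Omega(k^2/t))$. The sphere $\mathbb S$ has a $(1/t)$-net of size at most $(3t\sqrt k)^k\le k^k$. A union bound over the net proves the second property. ∎

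### C.2 The Minimizer

The matrix $M$ is symmetric, nonnegative and irreducible. Its largest eigenvalue is therefore simple and is a $C^2$ function of the positions. By compactness, we can fix positions that minimize it. Let $\lambda$ be the minimum and $\psi$ the positive unit eigenvector.

Placing every task at $\sqrt k\,w_0$ shows that $\lambda\le(\Delta+1)mJ(9\ell^{3/2})=e^{O(\ell^3)}$. Every term has $J(s_{uvc})\le M_{uv}\le\lambda$, whereas $J(B/2)=e^{\Omega(\ell^4)}$. Hence $s_{uvc}\le B/2$ for all terms. The terms with $u=v$ then give $\langle w_c,y_u\rangle\le B$ for all $u$ and $c\in[m]$.

Call a term *active* if $s_{uvc}>0$. Let $P_u$ be the orthogonal projection onto $y_u^\perp$. In an active term, $\langle w_c,y_u\rangle>-\langle w_c,y_v\rangle\ge-B$. Therefore
$$
|\langle w_c,y_u\rangle|\le B,\qquad\|P_uw_c-w_c\|\le\varepsilon, \tag{10}
$$
and the same holds with $v$ in place of $u$.

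For each term put $\kappa_1=J'(s)/J(s)$ and $\kappa_2=J''(s)/J(s)$, where $s=s_{uvc}$. Both vanish on inactive terms. By (9), all terms satisfy
$$
0\le\kappa_1\le2B,\qquad0\le\kappa_2\le3B^2,\qquad(1-\eta)\kappa_2-s\kappa_1\le-\eta+\frac{2B}{J(s)}. \tag{11}
$$

Define a probability distribution on terms by
$$
\pi_{uvc}=\psi(u)J(s_{uvc})\psi(v)/\lambda.
$$
It is symmetric in $u$ and $v$, with marginal $\pi_u=\psi(u)^2$. We write $\mathbb E_\pi$ for its expectation.

### C.3 The First-Order Condition

For tangent vectors $\xi_u\perp y_u$, move the positions along
$$
y_u(\theta)=\sqrt k\,\frac{y_u+\theta\xi_u}{\|y_u+\theta\xi_u\|}.
$$
Dots denote derivatives at $\theta=0$. For each term,
$$
\dot s=\frac{\langle w_c,\xi_u+\xi_v\rangle}{\sigma_{uv}},\qquad
\ddot s=-\frac{\|\xi_u\|^2\langle w_c,y_u\rangle+\|\xi_v\|^2\langle w_c,y_v\rangle}{k\,\sigma_{uv}}. \tag{12}
$$
Define the nonnegative coefficients
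$$
f_{uvc}=\frac{\pi_{uvc}}{\pi_u}\cdot\frac{\kappa_1}{\sigma_{uv}},\qquad f_{uc}=\sum_vf_{uvc},\qquad F_u=\sum_cf_{uc}\le2B^2.
$$
By symmetry,
$$
\dot\lambda/\lambda=\mathbb E_\pi[\kappa_1\dot s]=2\sum_u\pi_u\sum_cf_{uc}\langle w_c,\xi_u\rangle.
$$
This vanishes for all tangent vectors, so for every $u$,
$$
\sum_cf_{uc}P_uw_c=0. \tag{13}
$$
Only active terms contribute to (13). Taking its inner product with one palette vector, and using (10) and Lemma 2, gives
$$
f_{uc}\le2\varepsilon F_u. \tag{14}
$$

### C.4 The Second-Order Condition

**Proposition 1.** *The minimum satisfies $\lambda\le8\ell^3m(\Delta+1)$.*

*Proof.* **Step 1: the perturbations.** Let $\psi_1=\psi,\psi_2,\dots$ be orthonormal eigenvectors of $M$, with eigenvalues $\lambda=\lambda_1>\lambda_2\ge\cdots$. Let $N\ge1$ count the eigenvalues that are at least $(1-\delta)\lambda$. Put
$$
\Phi_u=\frac{(\psi_1(u),\dots,\psi_N(u))}{\psi(u)},\qquad r_u=\|\Phi_u\|,\qquad z_u=\Phi_u\otimes x_u.
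$$
Then $\sum_u\pi_u\Phi_u\Phi_u^\top=I_N$ and $\mathbb E_\pi\langle\Phi_u,\Phi_v\rangle=\sum_{i\le N}\lambda_i/\lambda$. Since $x_ux_u^\top\preceq I$, it follows that
$$
\mathbb E_\pi r_u^2=N,\qquad\mathbb E_\pi\|\Phi_u-\Phi_v\|^2\le2\delta N,\qquad\sum_u\pi_uz_uz_u^\top\preceq I. \tag{15}
$$
For a matrix $\Gamma\in\mathbb R^{k\times Nd}$, we use the tangent vectors $\xi_u=P_u\Gamma z_u$.

**Step 2: a quadratic form with few negative eigenvalues.** The perturbation formula for a simple eigenvalue reads
$$
\ddot\lambda=\psi^\top\ddot M\psi+2\sum_{i\ge2}\frac{(\psi_i^\top\dot M\psi)^2}{\lambda-\lambda_i}.
$$
Put $b_u=(\dot M\psi)(u)/(\lambda\psi(u))$. By (12) and (13),
$$
b_u=\sum_{v,c}f_{uvc}\langle w_c,\xi_v\rangle.
$$
Consider the quadratic form
$$
Q(\Gamma)=\mathbb E_\pi[\kappa_2\dot s^2+\kappa_1\ddot s]+\frac2\delta\sum_u\pi_ub_u^2.
$$
Its two summands equal $\psi^\top\ddot M\psi/\lambda$ and $2\|\dot M\psi\|^2/(\delta\lambda^2)$. If $\psi_i^\top\dot M\psi=0$ for all $i\le N$, minimality therefore gives $Q(\Gamma)\ge\ddot\lambda/\lambda\ge0$. These are $N$ linear conditions on $\Gamma$, so $Q$ has at most $N$ negative eigenvalues.

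For every $\Gamma$, (8), (10), (11) and (15) give
$$
Q(\Gamma)\ge\mathbb E_\pi[\kappa_1\ddot s]\ge-\frac{4B^3}{k}\sum_u\pi_u\|\Gamma z_u\|^2\ge-\frac{4B^3}{k}\|\Gamma\|_F^2.
$$
Each negative eigenvalue is thus at least $-4B^3/k$, and
$$
\operatorname{tr}Q\ge-4B^3N/k. \tag{16}
$$

We now bound the trace from above. It equals $\mathbb E_\Gamma Q(\Gamma)$ when $\Gamma$ has independent standard Gaussian entries.

**Step 3: the contribution of $b$.** For active terms $(u,v,c)$ and $(u,v',c')$, Lemma 2 and (10) give
$$
|\langle P_vw_c,P_{v'}w_{c'}\rangle|\le\mathbf 1_{c=c'}+3\varepsilon.
$$
Also $|\langle z_v,z_{v'}\rangle|\le(r_v^2+r_{v'}^2)/2$. Hence
$$
\begin{aligned}
\mathbb E_\Gamma b_u^2&=\sum_{v,c,v',c'}f_{uvc}f_{uv'c'}\langle P_vw_c,P_{v'}w_{c'}\rangle\langle z_v,z_{v'}\rangle\\
&\le\sum_{v,c}f_{uvc}\,r_v^2\,(f_{uc}+3\varepsilon F_u)
\le10\varepsilon B^2\sum_{v,c}f_{uvc}\,r_v^2,
\end{aligned}
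$$
where the last step uses (14). Since $\pi_uf_{uvc}\le2B^2\pi_{uvc}$,
$$
\frac2\delta\sum_u\pi_u\mathbb E_\Gamma b_u^2\le\frac{40\varepsilon B^4}{\delta}N=40\ell^{-2}N. \tag{17}
$$

**Step 4: the contribution of $\dot s$ and $\ddot s$.** Put $e_{uv}=\|\Phi_u-\Phi_v\|+\varepsilon(r_u+r_v)$. By (15), $\mathbb E_\pi e_{uv}^2\le4\delta N$. Note that
$$
z_u+z_v=\Phi_u\otimes(x_u+x_v)+(\Phi_v-\Phi_u)\otimes x_v.
$$
For an active term, (8) and (10) therefore give
$$
\sqrt{\mathbb E_\Gamma\dot s^2}=\frac{\|P_uw_c\otimes z_u+P_vw_c\otimes z_v\|}{\sigma_{uv}}\le(1-\eta)r_u+Be_{uv}.
$$
Squaring, and applying (11) and Cauchy–Schwarz, yields
$$
\mathbb E_\pi[\kappa_2\mathbb E_\Gamma\dot s^2]\le(1-\eta)\mathbb E_\pi[\kappa_2r_u^2]+12(B^3\sqrt\delta+B^4\delta)N. \tag{18}
$$

Next, $\mathbb E_\Gamma\|\xi_u\|^2=(k-1)r_u^2$. For an active term, (12) gives
$$
\begin{aligned}
\mathbb E_\Gamma\ddot s&=-\Bigl(1-\frac1k\Bigr)\Bigl(s\,r_u^2+(r_v^2-r_u^2)\frac{\langle w_c,y_v\rangle}{\sigma_{uv}}\Bigr)\\
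&\le-s\,r_u^2+\frac Bkr_u^2+B^2|r_u^2-r_v^2|.
\end{aligned}
$$
By (15) and Cauchy–Schwarz, $\mathbb E_\pi|r_u^2-r_v^2|\le2\sqrt{2\delta}\,N$. Hence
$$
\mathbb E_\pi[\kappa_1\mathbb E_\Gamma\ddot s]\le-\mathbb E_\pi[s\kappa_1r_u^2]+O(B^2/k+B^3\sqrt\delta)N. \tag{19}
$$
The errors in (18) and (19) are $O(\ell^{-2})N$. Adding (17)–(19) and applying the last inequality of (11), we obtain
$$
\operatorname{tr}Q\le-\eta N+2B\,\mathbb E_\pi\Bigl[\frac{r_u^2}{J(s)}\Bigr]+O(\ell^{-2})N. \tag{20}
$$

**Step 5: the degree bound.** We have $r_u^2\le r_ur_v+r_u|r_u-r_v|$ and $J\ge1$. The adjacency matrix of $G$ plus the identity has norm at most $\Delta+1$, and $\sum_u\psi(u)^2r_u^2=N$. Thus
$$
\begin{aligned}
\mathbb E_\pi\Bigl[\frac{r_u^2}{J(s)}\Bigr]
&\le\frac m\lambda\sum_{(u,v):\ u=v\text{ or }u\sim v}\psi(u)r_u\,\psi(v)r_v+\sqrt{2\delta}\,N\\
&\le\Bigl(\frac{m(\Delta+1)}\lambda+\sqrt{2\delta}\Bigr)N.
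\end{aligned}
$$
Combine this with (16) and (20), and divide by $N$:
$$
\eta\le\frac{2Bm(\Delta+1)}{\lambda}+O(\ell^{-2}).
$$
For large $\Delta$ the error is at most $\eta/2$. So $\lambda\le4Bm(\Delta+1)/\eta=8\ell^3m(\Delta+1)$. ∎

### C.5 The Coloring Is Proper

By Lemma 2, every task receives a color. Suppose adjacent tasks $u,v$ both receive color $c$. Then $s=s_{uvc}\ge2t/\sigma$, and (1) gives
$$
\frac{s^2}2\ge\frac{t^2}2+\frac{t^2}{2}\cdot\frac{4-\sigma^2}{\sigma^2}\ge\frac{t^2}2+\ell+120\ln\ell.
$$
Hence $e^{s^2/2}\ge\ell^{120}\Delta e^{t^2/2}$. On the other hand, (11) and Proposition 1 give
$$
e^{s^2/2}=1+J'(s)\le3BJ(s)\le3B\lambda=O(\ell^{117}\Delta e^{t^2/2}).
$$
These bounds contradict each other for large $\Delta$. Therefore $\chi(G)\le m$, and (7) completes the proof. ∎

## D Proof of Theorem 3

**(a)** The scheduler works in phases. At each step it activates a largest compatible subset of the tasks not yet activated in the current phase. By Theorem 1(b), this serves at least a $c_\tau/W$ fraction of those tasks. Each phase therefore ends within $1+(W/c_\tau)\ln K$ steps. Every task is active in every phase, so the staleness is at most twice this number.

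**(b)** Let the instance of Theorem 1(a) have $K_1$ tasks, and put $\rho=C_\tau/W$, so that $R\rho\le1/2$. At a refresh, let $U$ be the set of tasks that have never been activated.

The adversary splits $U$ into blocks of size $K_1$, leaving fewer than $K_1$ tasks over. It places a copy of the instance on each block, using mutually orthogonal subspaces. Every other task gets its own orthogonal direction. The resulting conflict graph has degree at most $\Delta$.

The next $R$ steps activate at most an $R\rho$ fraction of each block. If $|U|\ge K_1/\rho$, the number of tasks still never activated is at least
$$
(|U|-K_1)(1-R\rho)\ge|U|(1-\rho)(1-R\rho)\ge|U|e^{-4R\rho}.
$$
Assume $K\ge(K_1/\rho)^2$. By induction, some task is still inactive after $\lfloor\ln(\rho K/K_1)/(4R\rho)\rfloor+1$ windows. It has waited at least
$$
\frac{\ln(\rho K/K_1)}{4\rho}\ge\frac{W\ln K}{8C_\tau}
$$
steps.

**(c)** At each refresh, cycle through a coloring with at most $m_*=\lfloor\Delta^a(\ln\Delta)^{233}\rfloor$ colors, which exists by Theorem 2. Since $R\ge m_*$, every task is active in every window, and it waits at most $m_*-1$ consecutive steps inside a window. A wait can cross only one window boundary, so the staleness is at most $2(m_*-1)$. ∎
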